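# The limits of thresholding in sparse topic modeling with rare anchor words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Words that occur fewer than $t$ times are usually deleted before a topic model is fitted. We ask how large $t$ can be. We work in the probabilistic Latent Semantic Indexing model with a fixed number of well-conditioned topics, a large vocabulary, and the column-wise $\ell_q$-sparsity assumption of Tran, Liu and Donnat at a fixed sparsity level. Anchor words are allowed to be rare: in a corpus of $m$ tokens, each topic has $L$ anchor words with expected count at least $\lambda$, where $1/\log m\le\lambda\le c_0\log m$ and $L\le (m/\lambda)^q/\log m$. Put $t_*=\sqrt{q\lambda\log m}$ and $\ell=\log((m/\lambda)^q/L)$. We prove that the minimax $\ell_1$-risk for estimating the topic-word matrix from the thresholded corpus is of order
$$\min\{1,\ \ell^2/t_*^2+(t/t_*-1)_+^3\},$$
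up to a shift of $t$ by at most $9\lambda$. When $\lambda=o(\log m)$, consistent estimation is therefore possible exactly when $\ell=o(t_*)$ and $t\le(1+o(1))t_*$. The critical cutoff $t_*$ is then far larger than $\lambda$. Our procedure attains it by weighting the retained words with coefficients derived from Bessel functions. The lower bound rests on an inequality for holomorphic functions with a zero of high order.

## 1 Introduction

Most applications of topic modeling begin by removing rare words. Existing theory justifies this step when the removed words carry little mass and the anchor words are kept. This paper locates the point at which removal becomes harmful, in a regime where neither consideration predicts it.

### 1.1 The statistical model

We use the probabilistic Latent Semantic Indexing (pLSI) model of Hofmann (1999). There are $n$ documents of length $N$, a vocabulary of $p$ words, and $K$ topics. The columns of $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ are unknown probability vectors. All tokens are independent, and those of document $i$ have distribution $[AW]_{*i}$. The entry $D_{ji}$ of the corpus matrix is the relative frequency of word $j$ in document $i$. We write
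$$m=nN,\qquad f_j=\frac1n\sum_{i=1}^n[AW]_{ji},\qquad \nu_j=mf_j,$$
so $\nu_j$ is the expected count of word $j$. Word $j$ is an *anchor word* for topic $k$ if $A_{jk}$ is the only nonzero entry in its row.

For an integer cutoff $t\ge1$, the *thresholded corpus* is
$$D^{(t)}=(\mathcal J,D_{\mathcal J*}),\qquad \mathcal J=\Big\{j: N\sum_iD_{ji}\ge t\Big\}.$$
Since $N$ is known, this amounts to replacing every deleted token by one dummy symbol. The case $t=1$ is the full corpus. We measure error by $\mathcal L(\hat A,A)$, the entrywise $\ell_1$-distance minimized over permutations of the columns.

### 1.2 Related works and unaddressed issues

#### 1.2.1 The thresholding step in Tran et al. (2023)

Tran et al. (2023) model Zipf's law by a column-wise $\ell_q$-sparsity assumption on $A$ and include the removal of rare words in their analysis. Their estimator is a function of $D^{(t)}$ with $t\asymp\sqrt{m\log(p\vee n)}$. Their Assumption 3 asks each topic for an anchor word whose expected count exceeds twice the cutoff. This suggests two linked questions. How rare may the anchor words be? And how high may the cutoff be placed relative to them?

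Other guarantees also need anchor words that are seen many times. Bing et al. (2020) use a cutoff of order $\log(p\vee n)$ and anchor words with expected counts of order at least $n\log(p\vee n)$. The assumptions of Ke and Wang (2024) give every word an expected count of order at least $\log^2n$. The minimax lower bounds of Ke and Wang (2022) and Bing et al. (2020) concern the full corpus.

#### 1.2.2 Studies of vocabulary pruning

Arora et al. (2012) merge rare words into one symbol while keeping the anchor words. Kobayashi (2014) computes how pruning changes perplexity under Zipf's law. Bystrov et al. (2025) find in simulations that much of the vocabulary can be dropped without harming the fitted topics. We know of no earlier minimax lower bound for topic estimation that accounts for the cutoff.

#### 1.2.3 Polynomial methods

Valiant and Valiant (2011) and Wu and Yang (2019) show that symbols too rare to be observed individually can still be counted collectively. Carpentier et al. (2021) estimate the smallest of many Gaussian means by inverting tests built from Chebyshev polynomials. We borrow that idea, and our term $\ell^2/t_*^2$ is a Poisson analogue of their rate. Our last step maximizes a determinant, as in Huang et al. (2016). Bessel functions appear in the related analysis of Orlitsky et al. (2016).

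Our lower bound compares two priors, following Lepski et al. (1999), after the Poissonization used by Wu and Yang (2019). We obtain the priors through duality and the three-lines theorem, in the manner of Polyanskiy and Wu (2019). Thresholding forces the dual functions to vanish to high order at the origin. Lorentz (1977) studied the effect of such a zero on polynomials, and Lemma E.1 adapts his principle to a strip.

### 1.3 Our contributions

Suppose that each topic has $L$ anchor words with expected count at least $\lambda$, and define
$$M=(m/\lambda)^q,\qquad \ell=\log(M/L),\qquad t_*=\sqrt{q\lambda\log m},$$
$$\Psi(t)=\min\Big\{1,\ \frac{\ell^2}{t_*^2}+\Big(\frac t{t_*}-1\Big)_+^3\Big\}.\tag{1}$$
Sparsity allows $O(M)$ words of expected count at least $\lambda$, so $\ell$ measures how scarce the anchor words are. Our results hold under Assumptions 1–4 below, which include $1/\log m\le\lambda\le c_0\log m$, $L\le M/\log m$ and $p\ge M$.

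- We construct an estimator based on $D^{(t)}$ with risk at most $C\Psi(t+9\lambda)$ (Theorem 3). It can be consistent when $\lambda\to0$, in which case most anchor words may never occur.
- We prove that every estimator based on $D^{(t)}$ has worst-case risk at least $c\Psi(t-2\lambda)$ (Theorem 4).
- For $\lambda=o(\log m)$ and $\ell=o(t_*)$, these bounds identify the critical cutoff, including its leading constant, and show that the risk grows cubically beyond it. For $\lambda\le(\log m)^{1/5}$ they also give the width of the transition (Corollary 5).

### 1.4 Notations

For a nonnegative vector $x$, $|x|$ is the sum of its entries. We write $e_k$ for the standard basis vectors, $\sigma_K$ for the $K$th singular value, $\Sigma_W=n^{-1}WW^T$ and $\bar W_k=n^{-1}\sum_iW_{ki}$. The Chebyshev polynomial of degree $d$ is $T_d$, and $J_r$ is the Bessel function of the first kind. Total variation distance is denoted by TV.

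Constants $c,C>0$ depend only on the fixed quantities $K,q,s,\kappa$ of Section 2.3. Unnumbered constants may differ between occurrences. We take $m$ larger than such a constant throughout, and $o(1)$ terms in the proofs are uniform in all other parameters.

## 2 Our procedure for estimating $A$ and its optimality

### 2.1 The oracle procedure

Order the tokens of each document at random and cut them into blocks of two, with one block of three if $N$ is odd. The *partner* of a token is the next token of its block, taken cyclically.

A choice of $K-1$ distinct *reference words* splits the vocabulary into $K$ classes: the reference words, one in each class, and everything else. Let $\zeta\in\{0,1\}^{K\times p}$ be the class indicator matrix. The *mark* of a token is the class of its partner. Let $Y_j\in\mathbb N^K$ count the occurrences of word $j$ by mark. A token is independent of its partner, so
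$$\theta_j:=\mathbb EY_j=mBA_{j*}^T,\qquad B:=\zeta A\Sigma_W,\qquad|\theta_j|=\nu_j .$$
Consequently, for $u\in\mathbb R^K$,
$$u^T\theta_j=m(Ay)_j,\qquad\text{where } y=B^Tu.\tag{2}$$

Suppose that $B$ is invertible and each topic has an anchor word. By (2), the conditions $u^T\theta_j\ge0$ for all $j$ and $\sum_ju^T\theta_j=m$ say exactly that $y$ is a probability vector. An oracle that knows the $\theta_j$ can choose $K$ such vectors $u$ with the largest absolute determinant. They correspond to $y=e_1,\dots,e_K$, and (2) then returns the columns of $A$.

### 2.2 Estimation procedure for $A$ given $D^{(t)}$

When anchor words are rare, the inequalities $u^T\theta_j\ge0$ cannot be checked one at a time. We test them together. Assume $t\le2t_*$ and set
$$d=\max\{t,\lceil t_*/2\rceil\},\qquad \tau=q\log m-4d-(2K+10)\log\log m .$$
Then $t_*/2\le d\le2t_*$, and Assumption 4 below ensures $\tau\ge\frac12q\log m$. Define an entire function $\varphi$ and coefficients $\hat\varphi(r)$ by
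$$\varphi(x)=J_d(\sqrt{\tau x})^2+2\sum_{r>d}J_r(\sqrt{\tau x})^2=e^{-x}\sum_{r\ge0}\hat\varphi(r)\frac{x^r}{r!}.$$
Applied to a Poisson variable of mean $x$, the sequence $\hat\varphi$ estimates $\varphi(x)$ without bias.

**Lemma 1 (The Bessel weight).** *For $d\ge1$ and $\tau\ge1$:*

*(a) $\hat\varphi(r)=0$ for $r<d$, and $|\hat\varphi(r)|\le Cd\sqrt\tau\,e^{\tau/2}$ for all $r$.*

*(b) On $[0,\infty)$, $\varphi$ is nondecreasing and $0\le\varphi(x)\le\min\{1,\tau x/(2d^2)\}$.*

*(c) For $x>0$, $\log(1/\varphi(x))\le C+\log d+Cd\,(d/\sqrt{\tau x}-1)_+^{3/2}$.*

The proof is in Appendix B. By (a), the deleted words are never needed. By (c), a word of expected count $\lambda$ still has weight at least $c/d$ as long as $d\le\sqrt{\tau\lambda}\approx t_*$.

Let $C_1$ be the constant of Lemma A.2. For $\|u\|_\infty\le C_1$, consider
$$\Phi(u)=\sum_{j:\nu_j>0}\varphi(\nu_j)\Big[T_d\Big(1-\frac{u^T\theta_j}{C_1\nu_j}\Big)-1\Big].$$
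This is nonpositive when all the oracle's inequalities hold, and it grows rapidly when many of them fail.

To estimate it, give an occurrence with mark $l$ the score $1-u_l/C_1\in[0,2]$. If $|Y_j|\ge d$, define $\hat T_u(Y_j)$ by replacing each monomial $x^i$ in $T_d(x)$ with the average product of scores over all $i$-element sets of occurrences of word $j$. Put
$$\hat\Phi(u)=\sum_{j:|Y_j|\ge d}\hat\varphi(|Y_j|)\,[\hat T_u(Y_j)-1].$$

**Definition 1 (Estimation procedure).** Let $\delta=(\log m)^{-2}$.

1. (Reference words) Let $G_\zeta(l,l')$ be the fraction of tokens with class $l$ and mark $l'$. Choose reference words in $\mathcal J$ that maximize $\det G_\zeta$. Let $\bar z\in\mathbb R^K$ contain the fractions of tokens in the $K$ classes.
2. (Testing) Accept $u\in\delta\mathbb Z^K\cap[-C_1,C_1]^K$ if $|u^T\bar z-1|\le2\delta$ and $\hat\Phi(u)\le M$.
3. (Vertex hunting) Choose accepted vectors $\hat u_1,\dots,\hat u_K$ that maximize $|\det(\hat u_1,\dots,\hat u_K)|$.
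4. (Normalization) Let $\hat A_{*k}$ be the probability vector proportional to $\big((\hat u_k^TY_j)_+\mathbf 1\{j\in\mathcal J\}\big)_{j}$.

If $t>2t_*$, or if a step cannot be carried out, return any matrix whose columns are probability vectors.

Deleted tokens belong to the last class and $d\ge t$, so the procedure uses only $D^{(t)}$ and the random ordering. It requires $K,q,\kappa$ and $\lambda$, but neither $L$ nor the sparsity level $s$.

### 2.3 Error bounds for $\hat A$

Fix $K\ge2$, $q\in(0,1)$, $s\ge4$ and $0<\kappa\le\kappa_0(K)$, where $\kappa_0(K)$ is sufficiently small.

**Assumption 1 (Conditioning).** $\sigma_K(A)\ge\kappa$, $\sigma_K(\Sigma_W)\ge\kappa$, and every entry of $A^TA$ is at least $\kappa$.

**Assumption 2 (Column-wise $\ell_q$-sparsity).** For every $j$, the $j$th largest entry of each column of $A$ is at most $(s/j)^{1/q}$.

**Assumption 3 (Anchor words).** Each topic has at least $L$ anchor words $j$ with $\nu_j\ge\lambda$.

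**Assumption 4 (Parameter regime).** For a sufficiently small constant $c_0$,
$$n\ge K,\qquad N\ge2,\qquad p\ge M,\qquad \frac1{\log m}\le\lambda\le c_0\log m,\qquad1\le L\le\frac M{\log m}.$$

Assumptions 1 and 2 are Assumptions 1, 2 and 5 of Tran et al. (2023), with $s$ held fixed. Assumption 3 replaces their frequent anchor word by many rare ones. Let $\Theta$ be the set of pairs $(A,W)$ satisfying Assumptions 1–3. Assumption 4 is in force from now on. It implies
$$\ell\ge\log\log m,\qquad \sqrt q\le t_*\le\log m,\qquad m^q/\log m\le M\le m^q\log m.\tag{3}$$

**Lemma 2 (Error of the test statistic).** *Let $(A,W)\in\Theta$ and $t\le2t_*$. For fixed $\zeta$ and fixed $u\in[-C_1,C_1]^K$,*
$$\mathbb P\big(|\hat\Phi(u)-\Phi(u)|>M\big)\le C(\log m)^{-2K-2}.$$

The proof is in Appendix C. It uses no sample splitting, which would change the constant in $t_*$.

**Theorem 3 (Upper bound).** *For every integer $t\ge1$, the estimator of Definition 1 satisfies*
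$$\sup_{\Theta}\mathbb E\,\mathcal L(\hat A,A)\le C\,\Psi(t+9\lambda).$$

The proof is in Appendix D.

### 2.4 The lower bound and the critical cutoff

Let $\mathfrak R_t=\inf_{\hat A}\sup_\Theta\mathbb E\,\mathcal L(\hat A,A)$, where the infimum runs over all estimators based on $D^{(t)}$, including randomized ones.

**Theorem 4 (Lower bound).** *For every integer $t\ge1$, $\ \mathfrak R_t\ge c\,\Psi(t-2\lambda)$.*

The proof is in Appendices E and F. The exponent $3$ has the same origin in both theorems. A cutoff $(1+\epsilon)t_*$ suppresses the contribution of a word of expected count $\lambda$ by a factor exponential in $t_*\epsilon^{3/2}$. Moving that word a distance $\Delta$ outside a candidate simplex amplifies its contribution by a factor exponential in $t_*\sqrt\Delta$. The two effects balance at $\Delta\asymp\epsilon^3$.

**Corollary 5.** *Let $m\to\infty$ under Assumption 4.*

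*(a) $\mathfrak R_t\asymp\mathfrak R_1\asymp\min\{1,\ell^2/t_*^2\}$ for $1\le t\le t_*-9\lambda$.*

*(b) If $\lambda=o(\log m)$, then $\mathfrak R_t\to0$ if and only if $\ell=o(t_*)$ and $\limsup t/t_*\le1$.*

*(c) If $\lambda\le(\log m)^{1/5}$, then $\mathfrak R_t\asymp\Psi(t)$ uniformly in $t$. If also $\ell=o(t_*)$, then $\mathfrak R_t=O(\mathfrak R_1)$ if and only if $t\le t_*+O(t_*^{1/3}\ell^{2/3})$.*

*Proof.* Part (a) follows directly from Theorems 3 and 4. In (b), $\lambda/t_*\to0$. In (c), $(\lambda/t_*)^3\le Ct_*^{-2}$, so the shifts change $\Psi$ by at most a constant factor. ∎

**Remark 1.** Take $\lambda=1$ and $L=\lfloor M/\log m\rfloor$. For every $t\le\sqrt{q\log m}$ the risk is of order $(\log\log m)^2/\log m$, although an anchor word of expected count one survives with probability at most $1/t!$.

At $t=\lceil1.01\sqrt{q\log m}\rceil$ the risk is bounded away from zero. Yet the expected fraction of deleted tokens is only $O((t/m)^{1-q})$, by Lemma A.1(b). Poisson approximation also shows that each anchor word survives with probability at least $e^{-1}/t!-O(1/m)=m^{-o(1)}$. Estimation thus fails while each topic retains $m^{q-o(1)}$ anchor words in expectation.

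**Remark 2.** When $\lambda=o(\log m)$, the cutoffs of Tran et al. (2023) and Bing et al. (2020) are both much larger than $t_*$. No procedure that begins with either cutoff is uniformly consistent over $\Theta$, whatever its later steps are.

## 3 Conclusion and future works

For sparse topic models with sufficiently many rare anchor words, the critical cutoff is the geometric mean of the anchor count $\lambda$ and $q\log m$. Below it, thresholding leaves the order of the minimax risk unchanged. Above it, the risk follows a cubic law.

Three questions remain. First, our bounds give the leading constant of the critical cutoff only for $\lambda=o(\log m)$, and they do not cover the frequent anchor words assumed by Tran et al. (2023). Second, we have kept $K$ and $s$ fixed and assumed separability. Third, our estimator has large coefficients and a logarithmic rate, and we have not tested it on data. It would be useful to know how close a practical method can come to the same cutoff.

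## Appendix A. Properties of unobserved quantities

In Appendices A, C and D we assume $(A,W)\in\Theta$.

**Lemma A.1.**

*(a) $\kappa\le\bar W_k\le1$, and $f_j\le\max_i[AW]_{ji}\le\|A_{j*}\|_1\le f_j/\kappa$.*

*(b) $\sum_j\min\{1,f_j/x\}\le Cx^{-q}$ for all $x>0$.*

*(c) $\sum_{j,j'}\min\{1,mf_jf_{j'}\}\le Cm^q\log^2m$.*

*Proof.* Part (a) follows from $\bar W_k\ge\Sigma_W(k,k)\ge\kappa$ and $f_j=\sum_kA_{jk}\bar W_k$. The sum in (b) is at most
$$K\int_0^\infty\min\{1,(s/v)^{1/q}/x\}\,dv=\frac{Ksx^{-q}}{1-q}.$$
For (c), let $q'=q+1/\log m<1$. The sum is at most $m^{q'}(\sum_jf_j^{q'})^2$, and $\sum_jf_j^{q'}\le K\sum_j(s/j)^{q'/q}\le C\log m$. ∎

Put $c_1=(\kappa^2/\sqrt K)^{K-1}$, and call $\zeta$ *admissible* if $|\det(\zeta A)|\ge c_1/2$.

**Lemma A.2.**

*(a) Some $\zeta$ satisfies $|\det(\zeta A)|\ge c_1$.*

*(b) There are at most $C$ admissible $\zeta$. For each, the reference words have $f_j\ge c$, and the entries of $B^{-1}$ have absolute value at most $C_1-1$, where $C_1$ depends only on $K$ and $\kappa$.*

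*(c) Let $t\le2t_*$. With probability at least $1-Cm^{-1/2}$, Step 1 selects an admissible $\zeta$ and $\|\bar z-B\mathbf 1\|_1\le Cm^{-1/4}$.*

*Proof.* (a) Adding the other rows of $\zeta A$ to its last row turns that row into $\mathbf 1^T$. For any unit vector $v$,
$$\max_j|A_{j*}v|\ge\|Av\|_2^2/\|Av\|_1\ge\kappa^2/\sqrt K.$$
Starting from $\mathbf 1^T$, we can therefore choose $K-1$ rows of $A$ in turn, each at distance at least $\kappa^2/\sqrt K$ from the span of the earlier rows.

(b) By Hadamard's inequality, each reference word has $\|A_{j*}\|_1\ge c$, hence $f_j\ge c$. There are at most $C$ such words. The matrix $B$ has entries in $[0,1]$ and $|\det B|\ge c_1\kappa^K/2$, which bounds $B^{-1}$.

(c) Let $\hat P_{jj'}$ be the fraction of tokens equal to $j$ whose partner is $j'$. Both marginals of $\hat P$ equal the empirical frequency vector $\hat f$, and $\mathbb E\hat P=P:=A\Sigma_WA^T$. Independence of the blocks gives $\mathbb E\|\hat P-P\|_F^2+\mathbb E\|\hat f-f\|_2^2\le C/m$. Both norms are thus at most $m^{-1/4}$ with the stated probability.

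Each entry of $G_\zeta$ is a signed sum of at most $C$ entries of $\hat P$ and $\hat f$ and the number $1$. On this event, uniformly in $\zeta$,
$$\det G_\zeta=\det(\zeta A)^2\det\Sigma_W+O(m^{-1/4}).$$
The reference words from (a) lie in $\mathcal J$, so the maximizer is admissible. Finally, $\bar z=\zeta\hat f$ and $B\mathbf 1=\zeta f$, and both have coordinate sum one. ∎

## Appendix B. Properties of the Bessel weight

We use the following classical facts (Watson, 1944, Chapter II, §8.2 and §15.3).

- $e^{\mathrm iy\sin\alpha}=\sum_{r\in\mathbb Z}J_r(y)e^{\mathrm ir\alpha}$ and $J_{-r}=(-1)^rJ_r$. Hence $|J_r(y)|\le e^{|\operatorname{Im}y|}$. For real $y$, Parseval's identity gives $\sum_rJ_r(y)^2=1$ and $\sum_rr^2J_r(y)^2=y^2/2$.
- $2J_r'=J_{r-1}-J_{r+1}$, $\ J_{r-1}+J_{r+1}=2rJ_r/y$, and $(y\,\partial_y)^2J_r=(r^2-y^2)J_r$.
- For $d\ge1$, $J_d$ has a zero of order $d$ at the origin, is positive on $(0,d]$, and satisfies $J_d(d)\ge cd^{-1/3}$.

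*Proof of Lemma 1.* Write $\varphi(x)=\Gamma(\sqrt{\tau x})$, where
$$\Gamma=J_d^2+2\sum_{r>d}J_r^2=1-J_d^2-\sum_{|r|<d}J_r^2 .$$
This function is even and entire. The recurrences telescope to $\Gamma'(y)=2dJ_d(y)^2/y$. Together with the two Parseval identities, this proves (b).

(a) The function $\varphi$ vanishes to order $d$ at zero, so $\hat\varphi(r)=0$ for $r<d$. Also $|\varphi(z)|\le(2d+1)e^{2\sqrt\tau|\operatorname{Im}\sqrt z|}$. On the circle $z=re^{\mathrm i\alpha}$, $|\alpha|\le\pi$, put $v=|\operatorname{Im}\sqrt z|=\sqrt r\,|\sin(\alpha/2)|$, so that $\operatorname{Re}z=r-2v^2$. Cauchy's formula for $e^z\varphi(z)$ and the bound $r!\le e\sqrt r(r/e)^r$ give
$$|\hat\varphi(r)|\le Cd\sqrt r\,e^{\tau/2}\int_{-\pi}^\pi e^{-2(v-\sqrt\tau/2)^2}d\alpha .$$
Since $v\ge\sqrt r|\alpha|/\pi$, the integral is at most $C\sqrt{\tau/r}$.

(c) Let $U(v)=J_d(de^{-v})$ for $v\ge0$. Then $U>0$ and $U''=d^2(1-e^{-2v})U$. Being convex and tending to zero, $U$ is decreasing. For $\eta>0$, Taylor's formula gives
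$$0<U(v+\eta)\le U(v)+\eta U'(v)+\eta^2d^2(v+\eta)U(v).$$
With $\eta=(d\sqrt v+d^{2/3})^{-1}$ this yields $-U'/U\le2(d\sqrt v+d^{2/3})$. Integrating, we get $U(v)\ge cd^{-1/3}\exp(-4d\,v^{3/2})$.

For $y=de^{-v_0}\le d$, the formula for $\Gamma'$ now gives
$$\Gamma(y)=2d\int_{v_0}^\infty U^2\ge2U(v_0+1/d)^2\ge cd^{-2/3}\exp(-Cd\,v_0^{3/2}).$$
Here $v_0\le d/y-1$. The case $y>d$ follows by monotonicity. ∎

## Appendix C. Concentration of the test statistic

*Proof of Lemma 2.* Write $\hat\Phi(u)=\sum_jg(Y_j)$, where $g(Y)=\hat\varphi(|Y|)[\hat T_u(Y)-1]$ for $|Y|\ge d$ and $g(Y)=0$ otherwise. If $T_d(x)=\sum_ia_ix^i$, then $|\hat T_u|\le\sum_i|a_i|2^i=|T_d(2\mathrm i)|\le5^d$. Lemma 1(a) and the choice of $\tau$ give
$$\|g\|_\infty\le Cd\sqrt\tau\,6^de^{\tau/2}\le Cm^{q/2}(\log m)^{-K-3}.\tag{4}$$

*Bias.* Let $\tilde Y_j$ have independent Poisson coordinates with mean vector $\theta_j$. Given $|\tilde Y_j|$, its marks are independent with law $\theta_j/\nu_j$. Hence $\sum_j\mathbb Eg(\tilde Y_j)=\Phi(u)$.

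The vector $Y_j$ is a sum of independent contributions from the blocks. By Lemma A.1(a), each contribution has mean at most $Cf_j$, and has total at least two with probability at most $Cf_j^2$. Comparing the probabilities of $0,e_1,\dots,e_K$ shows that it is within $Cf_j^2$ in total variation of the Poisson vector with the same mean. Thus $\mathrm{TV}(Y_j,\tilde Y_j)\le C\min\{1,mf_j^2\}\le C\min\{1,\sqrt mf_j\}$. By Lemma A.1(b),
$$|\mathbb E\hat\Phi(u)-\Phi(u)|\le C\|g\|_\infty m^{q/2}.$$

*Variance.* Let $j\ne j'$, and let $U,U'$ be the contributions of one block to $Y_j,Y_{j'}$. The event $\{U\ne0,U'\ne0\}$ has probability at most $Cf_jf_{j'}$ under both the joint law and the product of the marginals. The difference of these two laws has zero marginals, so its total absolute mass is at most four times its absolute mass on that event. Summing over blocks gives
$$|\operatorname{Cov}(g(Y_j),g(Y_{j'}))|\le C\|g\|_\infty^2\min\{1,mf_jf_{j'}\}.$$
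Also $\operatorname{Var}g(Y_j)\le\|g\|_\infty^2\min\{1,mf_j\}$, because $g(0)=0$. Lemma A.1 and (4) yield
$$\mathbb E(\hat\Phi(u)-\Phi(u))^2\le C\|g\|_\infty^2m^q\log^2m\le Cm^{2q}(\log m)^{-2K-4}.$$
Markov's inequality and (3) complete the proof. ∎

## Appendix D. Estimation error of $\hat A$

*Proof of Theorem 3.* Put $\psi=\Psi(t+9\lambda)$, and note that $\psi\ge\delta$ by (3). The loss is at most $2K$, so we may assume that $\psi$ is smaller than a fixed constant. In particular, $t\le2t_*$ and $t_*\ge\ell$.

Let $\mathcal E$ be the event that the conclusion of Lemma A.2(c) holds and that $|\hat\Phi(u)-\Phi(u)|\le M$ for all admissible $\zeta$ and all grid points $u$. There are $O(\log^{2K}m)$ such pairs, so $\mathbb P(\mathcal E^c)\le C\delta$. We work on $\mathcal E$ and write $y=B^Tu$. Every grid point satisfies $|u^T\bar z-\mathbf 1^Ty|\le\delta$.

*Step 1: vectors near the true vertices are accepted.* Round the coordinates of $B^{-T}e_k$ up to multiples of $\delta$, and call the result $u$. The entries of $B$ are nonnegative and sum to one, so $y\ge0$ and $\|y-e_k\|_1\le\delta$. By (2), every argument of $T_d$ in $\Phi(u)$ lies in $[0,1]$. Hence $\Phi(u)\le0$, and $u$ is accepted.

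*Step 2: accepted vectors are nearly feasible.* Suppose $u$ is accepted and $y_k=-\eta<0$. Every anchor word of topic $k$ has $u^T\theta_j/\nu_j=y_k/\bar W_k\le-\eta$. Since $d\ge t_*/2$, Lemmas 1(b) and A.1(b) give
$$\sum_j\varphi(\nu_j)\le2\sum_j\min\{1,\nu_j/\lambda\}\le CM.$$
We have $T_d\ge-1$ on $[0,2]$, and $T_d(1+x)\ge\frac12e^{d\sqrt x}$ for $0\le x\le1$. Therefore
$$2M\ge\Phi(u)\ge\tfrac12L\varphi(\lambda)e^{d\sqrt{\eta/C_1}}-CM,$$
and so
$$\eta\le Cd^{-2}\big(\ell+\log(1/\varphi(\lambda))\big)^2.\tag{5}$$
Using $\sqrt{1-x}\ge1-x$ and $d\le2t_*$, we find
$$\sqrt{\tau\lambda}\ge t_*-8\lambda-C\sqrt\lambda\,\frac{\log\log m}{\sqrt{\log m}}\ge t_*-9\lambda-1 .$$
Also $\sqrt{\tau\lambda}\ge t_*/\sqrt2\ge\lceil t_*/2\rceil$. Hence $(d/\sqrt{\tau\lambda}-1)_+\le2(t+9\lambda+1-t_*)_+/t_*$. By (3), $\log d\le2\ell$. Lemma 1(c) and (5) now give $\eta\le C\psi$.

*Step 3: vertex hunting.* Let $\hat y_k=B^T\hat u_k$. Step 1 and maximality give $|\det(\hat y_1,\dots,\hat y_K)|\ge1-C\delta$. Step 2 and $|\mathbf 1^T\hat y_k-1|\le3\delta$ give $\|\hat y_k\|_1\le1+C\psi$. By Hadamard's inequality, $\|\hat y_k\|_2\ge1-C\psi$, so
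$$\|\hat y_k\|_\infty\ge\|\hat y_k\|_2^2/\|\hat y_k\|_1\ge1-C\psi.$$
The largest coordinate in absolute value is positive, by Step 2. Each $\hat y_k$ is therefore within $C\psi$ of a basis vector. These basis vectors are distinct, since the absolute determinant is close to one. After relabeling, $\|\hat y_k-e_k\|_1\le C\psi$.

*Step 4: normalization.* By (2), the vector with entries $m^{-1}\hat u_k^TY_j\mathbf 1\{j\in\mathcal J\}$ is within $\ell_1$-distance $C\psi+C_1E_\zeta$ of $A_{*k}$, where
$$E_\zeta=\frac1m\sum_j\big(\|Y_j-\theta_j\|_1+\min\{|Y_j|,t\}\big).$$
Taking positive parts does not increase this distance, and normalizing at most doubles it. For fixed $\zeta$,
$$\mathbb EE_\zeta\le C\sum_j\min\{f_j,\sqrt{f_j/m}\}+\sum_j\min\{f_j,t/m\}\le Cm^{-1/4}+C\sum_j\min\{f_j,m^{-1/2}\}.$$
This is $o(\delta)$ by Lemma A.1(b). Summing over the admissible $\zeta$ and adding $2K\,\mathbb P(\mathcal E^c)$ proves the theorem. ∎

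## Appendix E. Imitating a rare word above the cutoff

The first lemma extends the bound in Kapteyn's inequality for Bessel functions (Watson, 1944, §8.7) to general functions on a strip.

**Lemma E.1.** *Let $\sigma,R>0$ and let $t\ge1$ be an integer. Suppose that $G$ is entire, vanishes to order at least $2t$ at zero, and satisfies $|G(w)|\le e^{\sigma|\operatorname{Im}w|}$ for $|\operatorname{Im}w|\le R$. Put $\sigma'=\sigma+8t^2/(\sigma R^2)$. If $w>0$ and $2t/(\sigma'w)=\cosh\alpha$ with $\alpha>0$, then*
$$|G(w)|\le e^{-2t(\alpha-\tanh\alpha)}.$$

*Proof.* Let $\rho=2t/\sigma'$. Remove the real rays $|w|\ge\rho$ from the strip. On what remains, let $S(w)=\sqrt{\rho^2-w^2}$ have positive real part. Then
$$2(\operatorname{Re}S)^2=|\rho^2-w^2|+\rho^2-\operatorname{Re}w^2\ge|w|^2-\operatorname{Re}w^2=2(\operatorname{Im}w)^2,$$
and $|\rho+S|\le2\rho+|w|$. It follows that
$$\tilde G(w)=G(w)\Big(\frac{\rho+S(w)}w\Big)^{2t}e^{-\sigma'S(w)}$$
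is holomorphic and bounded on the slit strip.

On the rays, the boundary values of $S$ are imaginary and $|\rho+S|=|w|$, so $|\tilde G|\le1$. On $|\operatorname{Im}w|=R$ we have $|\tilde G|\le\exp\{(\sigma-\sigma')R+4t\rho/R\}\le1$. The Phragmén–Lindelöf principle gives $|\tilde G|\le1$ throughout. At $w=\rho/\cosh\alpha$ we have $(\rho+S)/w=e^\alpha$ and $\sigma'S=2t\tanh\alpha$. ∎

We now describe a word by its expected counts $\theta\in\mathbb R_+^2$ in two groups of documents. Let $\Pi_\theta$ be the product Poisson mass function on $\mathbb N^2$ with mean $\theta$. Define
$$\theta(x,b)=x(1-b,b),\qquad\mathcal C=\{\theta(x,b):x\ge0,\ \tfrac13\le b\le1\}.$$
Let $\pi$ be the law of $\theta(x,b)$ when $x$ has density $3(1+x)^{-4}$ and $b$ is independent and uniform on $[\frac13,1]$. Put $Q=\int\Pi_\theta\,d\pi$ and
$$\lambda'=\Big(1+\frac2{\log m}\Big)\lambda,\qquad\omega(\theta)=\Big(1+\frac{|\theta|}{\lambda'}\Big)^3,\qquad H=e^{\ell/4},\qquad\varrho=\frac{m^{-q/2}}{\log^2m}.$$

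**Proposition E.2.** *There are constants $c_2\in(0,\frac13]$ and $C_2\ge1$ with the following property. Suppose that either*

*(I) $t=1$ and $\Delta=c_2\min\{1,\ell^2/t_*^2\}$, or*

*(II) $t=\lceil(1+\epsilon)t_*+2\lambda\rceil$ and $\Delta=c_2\epsilon^3$, where $0<\epsilon\le1$ and $t_*\epsilon^{3/2}\ge C_2\ell$.*

*Let $\theta^*=\theta(\lambda',\frac13-\Delta)$. Then some finitely supported signed measure $\mu$ on $\mathcal C$ satisfies $\int\omega\,d|\mu|\le H$ and*
$$\sum_{|i|\ge t}\frac{\big(\Pi_{\theta^*}(i)-\int\Pi_\theta(i)\,d\mu\big)^2}{Q(i)}+\Big\|\theta^*-\int\theta\,d\mu\Big\|_2^2\le4H^2\varrho^2.\tag{6}$$

*Proof. Step 1: duality.* Consider the real Hilbert space whose squared norm appears in (6). Since $Q(i)\ge e^{-C(1+|i|)}$, it contains $\phi(\theta)=((\Pi_\theta(i))_{|i|\ge t},\theta)$ for every $\theta$. It suffices to show that $\phi(\theta^*)$ has distance at most $H\varrho$ from the convex set of vectors $\int\phi\,d\mu$ with $\mu$ finitely supported on $\mathcal C$ and $\int\omega\,d|\mu|\le H$.

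Otherwise, separation gives a linear functional of norm one whose values $F_1(\theta)$ at $\phi(\theta)$ satisfy $F_1(\theta^*)>H\sup_{\mathcal C}|F_1|/\omega+H\varrho$. Dividing by $\max\{\sup_{\mathcal C}|F_1|/\omega,\varrho\}$ produces a function
$$F(\theta)=F_0(\theta)+a^T\theta,\qquad F_0(\theta)=\sum_{|i|\ge t}g(i)\Pi_\theta(i),$$
with $F(\theta^*)>H$ and
$$\sum_{|i|\ge t}Q(i)g(i)^2+\|a\|_2^2\le\varrho^{-2},\qquad|F|\le\omega\ \text{ on }\mathcal C.\tag{7}$$
We show that (7) forces $|F(\theta^*)|\le H$. Set $g(i)=0$ for $|i|<t$, and abbreviate $F(\theta(z,b))$ to $F(z,b)$.

*Step 2: growth along a ray.* Let $\mathrm{Bin}_{r,b}$ be the binomial mass function. Then
$$F(z,b)=e^{-z}\sum_{r\ge0}\beta_r(b)\frac{z^r}{r!},\qquad\beta_r(b)=\sum_{l=0}^r\mathrm{Bin}_{r,b}(l)\,g(r-l,l)+r\,a^T\theta(1,b).$$
Each $\beta_r$ is a polynomial of degree at most $r$.

Jensen's inequality for the Gamma distribution of shape $r+1$ gives $Q\{|i|=r\}\ge3(r+2)^{-4}$. By Markov's inequality for derivatives of polynomials, a nonnegative polynomial of degree $r$ on $[\frac13,1]$ is at most $C(r+1)^2$ times its average there. Hence $\mathrm{Bin}_{r,b}(l)\le C(r+1)^6Q(r-l,l)$ for $b\in[\frac13,1]$. Cauchy–Schwarz and (7) give $|\beta_r(b)|\le C(r+1)^3/\varrho$, and therefore
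$$|F(z,b)|\le C\varrho^{-1}(1+|z|)^3e^{|z|-\operatorname{Re}z}\qquad(z\in\mathbb C,\ \tfrac13\le b\le1).\tag{8}$$
The same bound holds for $F_0$.

Fix such a $b$, write $\operatorname{sinc}v=\sin v/v$, and put
$$G(w)=F(w^2,b)\operatorname{sinc}^6\Big(\frac w{3\sqrt{\lambda'}}\Big),\qquad R=\tfrac12\sqrt{q\log m+12\log\log m},\qquad\sigma=4R+\frac2{\sqrt{\lambda'}}.$$
We have $|\operatorname{sinc}v|\le Ce^{|\operatorname{Im}v|}/(1+|v|)$. Thus (7) gives $|G|\le C$ on the real line, and (8) gives
$$|G(w)|\le Cm^{q/2}(\log m)^5\exp\big\{2(\operatorname{Im}w)^2+2|\operatorname{Im}w|/\sqrt{\lambda'}\big\}.$$
The prefactor is at most $e^{2R^2}$. So $G$ is bounded on the strip $|\operatorname{Im}w|\le R$, and $|G|\le e^{\sigma R}$ on its boundary. The three-lines theorem yields
$$|G(w)|\le Ce^{\sigma|\operatorname{Im}w|}\qquad(|\operatorname{Im}w|\le R).\tag{9}$$
Moreover,
$$\tfrac12\sigma\sqrt{\lambda'}=1+t_*\Big(1+O\Big(\frac{\log\log m}{\log m}\Big)\Big)\le t_*+\lambda+2.\tag{10}$$
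For small $c_0$, the disc $|w|\le3\sqrt{\lambda'}$ lies in the strip. The sinc factor is bounded away from zero on this disc, so
$$|F(z,b)|\le Ce^{\sigma\sqrt{|z|}}\le e^{Ct_*}\qquad(|z|\le9\lambda',\ \tfrac13\le b\le1).\tag{11}$$

*Step 3: leaving the cone.* Expand $F(z,b)=\sum_r\gamma_r(b)z^r$, where $\gamma_r$ is a polynomial of degree at most $r$. Chebyshev's inequality states that a real polynomial of degree $r$ bounded by one on $[\frac13,1]$ has absolute value at most $T_r(1+3x)$ at $\frac13-x$. For $0\le x\le\frac13$ this is at most $\min\{4^r,e^{r\sqrt{6x}}\}$.

By (11) and Cauchy's estimate, $|\gamma_r(b)|\lambda'^r\le e^{Ct_*}9^{-r}$ on $[\frac13,1]$. Hence $|\gamma_r(b)|\lambda'^r\le e^{Ct_*}2^{-r}$ on $[0,1]$. Truncating the series at a sufficiently large constant multiple of $t_*$ changes $F(\lambda',b)$ by at most $e^{-t_*}$ on $[0,1]$. Applying Chebyshev's inequality to the truncation gives
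$$|F(\theta^*)|\le2e^{Ct_*\sqrt\Delta}\Big(\sup_{1/3\le b\le1}|F(\lambda',b)|+e^{-t_*}\Big).\tag{12}$$
The supremum is at most $8$ by (7). In case (I), the right side is at most $18e^{\ell/8}\le H$ when $c_2$ is small. This settles case (I).

*Step 4: using the cutoff.* In case (II) we have $5\le t\le3t_*$. The function $F_0(\cdot,b)$ vanishes to order at least $t$ at zero, so $a^T\theta(z,b)=\gamma_1(b)z$. Cauchy's estimate on $|z|=\sigma^{-2}$ and (11) give $\lambda'|\gamma_1(b)|\le C\sigma^2\lambda'\le Ct_*^2$. Thus $|F_0|\le Ct_*^2\omega$ on $\mathcal C$. Steps 2 and 3 therefore apply to $F_0$: bound (9) holds with $Ct_*^2$ in place of $C$, and (12) holds as stated.

Apply Lemma E.1 at $w=\sqrt{\lambda'}$ to the function $G$ built from $F_0$, divided by $Ct_*^2$. We have $t^2/R^2\le36\lambda$, and $\sqrt{\lambda'}/\sigma\le1/144$ for small $c_0$. By (10),
$$\tfrac12\sigma'\sqrt{\lambda'}\le t_*+2\lambda+2\le t-\epsilon t_*/2,$$
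where we used $\epsilon t_*\ge C_2\ell\ge4$. Hence $\cosh\alpha\ge1+\epsilon/6$, which implies $\alpha-\tanh\alpha\ge c\epsilon^{3/2}$. Since $t_*\le e^\ell$ by (3), a large $C_2$ gives
$$\sup_{1/3\le b\le1}|F_0(\lambda',b)|\le Ct_*^2e^{-ct_*\epsilon^{3/2}}\le e^{-ct_*\epsilon^{3/2}/2}.$$
For small $c_2$, inequality (12) for $F_0$ now gives $|F_0(\theta^*)|\le4$. The affine function $b\mapsto F(\lambda',b)-F_0(\lambda',b)$ is bounded by $9$ on $[\frac13,1]$, and hence by $18$ on $[0,1]$. Thus $|F(\theta^*)|\le22\le H$. ∎

## Appendix F. Proof of the lower bound

*Proof of Theorem 4.* It suffices to prove $\mathfrak R_t\ge c\Delta$ in the two cases of Proposition E.2. Indeed, $\mathfrak R_t$ is nondecreasing in $t$, so case (I) gives $\mathfrak R_t\ge c\min\{1,\ell^2/t_*^2\}$ for every $t$. Now let $\epsilon=\min\{1,((t-2\lambda)/t_*-1)_+\}$. If $t_*\epsilon^{3/2}<C_2\ell$, this first bound is already at least $c\epsilon^3$. Otherwise, case (II) and monotonicity give $\mathfrak R_t\ge c\epsilon^3$.

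*Step 1: two priors.* Split the documents into $K$ groups whose sizes differ by at most one. Let $m_k\ge m/(2K)$ be the number of tokens in group $k$, with $m_1\le m_2$. Put $m_k'=(1+1/\log m)m_k$. Under hypothesis $h\in\{0,1\}$, we draw an intensity matrix $\Lambda\in\mathbb R_+^{p\times K}$ with the following rows. Vectors in $\mathbb R^2$ are padded with zeros.

- *Frequent words.* Take $K+1$ words $w_0,\dots,w_K$, and let $a_k$ be the uniform distribution on $\{w_0,w_k\}$. On these words, column $k\ne2$ is $m_k'a_k$, and column $2$ is $\frac12m_1'a_1+(m_2'-\frac12m_1')a_2$.
- *Fixed rare words.* There are $L$ rows equal to $\theta(\lambda',\frac13)$, and $L$ rows equal to $\lambda'e_k$ for each $k\ge2$.
- *Random rare words.* There are $\lfloor M/2\rfloor$ independent rows with law $\pi_h$. With $\mu=\mu^+-\mu^-$ from Proposition E.2, set
$$\pi_0=H^{-3}\mu^++(\log m)^{-2}\pi,\qquad\pi_1=H^{-3}(\delta_{\theta^*}+\mu^-)+(\log m)^{-2}\pi,$$
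and complete each to a probability measure by an atom at zero. These atoms have mass $1-o(1)$.
- *Smoothing words, in case (II) only.* There are $\lceil m^{0.9q}\rceil$ rows, all equal to $m^{-0.2q}\xi$, where $\xi$ is one independent uniform draw from $[0,1]\times[1,2]$.

All other rows are zero. The construction fits because $p\ge M$.

Since $\int\omega\,d|\mu|\le H$, $H\to\infty$, $L=o(M)$ and $\lambda\ge1/\log m$, Markov's inequality shows that the following holds with probability $1-o(1)$. Apart from the frequent words, $\Lambda$ has $o(M)$ nonzero rows, and their total intensity is $o(M\lambda)$. Under hypothesis 1, the number of rows equal to $\theta^*$ is binomial with mean at least $LH/3$, so it is at least $L$ with probability $1-o(1)$. Call $\Lambda$ *regular* when these properties hold. Its column sums then satisfy $m_k'\le Z_k\le(1+2/\log m)m_k$.

*Step 2: regular draws define members of $\Theta$.* Put $r_0=\frac12$ and $r_1=\theta_2^*/\theta_1^*$, so that $\Delta\le r_0-r_1\le\frac12$. Under hypothesis $h$, every row satisfies $\Lambda_{j2}\ge r_h\Lambda_{j1}$. Replace column $2$ of $\Lambda$ by $\Lambda_{*2}-r_h\Lambda_{*1}$ and normalize all columns to obtain $A$. Give documents in group $k\ne2$ the weight vector $e_k$. Give those in group 2 the weight vector $\chi e_1+(1-\chi)e_2$, where $\chi=r_hZ_1/Z_2\le\frac12+o(1)$. Tokens in group $k$ then have distribution $\Lambda_{*k}/Z_k$.

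Up to $o(1)$ in $\ell_1$, column $k\ne2$ of $A$ is $a_k$, and column $2$ is a mixture of $a_1$ and $a_2$ with weight at least $\frac12$ on $a_2$. Together with the bound on $\chi$, this verifies Assumption 1 for $\kappa\le\kappa_0(K)$.

Each column of $A$ has at most three nonzero entries on the frequent words. For $0<x\le1$, the number of its entries that are at least $x$ is therefore at most
$$3+o(M)\min\{1,\lambda/(mx)\}\le3+o(1)x^{-q}\le sx^{-q}.$$
This verifies Assumption 2.

The rows $\lambda'e_k$ are anchor words for topics $k\ge2$. The rows $\theta(\lambda',\frac13)$ are anchor words for topic 1 under hypothesis 0, and the rows $\theta^*$ are under hypothesis 1. The upper bound on $Z_k$ shows that all their expected counts are at least $\lambda$. This verifies Assumption 3.

The second largest entry in row $w_1$ of $A$ is zero under hypothesis 0 and at least $c\Delta$ under hypothesis 1. This quantity is 1-Lipschitz with respect to $\mathcal L$.

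*Step 3: Poissonization.* Consider the experiment in which word $j$ occurs $\mathrm{Poisson}(\Lambda_{jk})$ times in group $k$, independently, and words of total count below $t$ are replaced by the dummy symbol. Since $Z_k\ge m_k'$, every group has at least $m_k$ tokens with probability $1-o(1)$. In that case, order each group at random, keep its first $m_k$ tokens, cut them into documents, and threshold again.

A word with count at least $t$ in the subsample was not masked in the larger sample. The output therefore has the law of $D^{(t)}$. It remains to show that the two mixture laws of the Poisson experiment are at total variation distance $o(1)$.

*Step 4: the retained words.* The frequent words and fixed rare words have the same law under both hypotheses and are independent of the rest. We may reveal their counts in full.

For each random rare word, record its count vector if its total is at least $t$, and record a symbol $\star$ otherwise. Let $X$ be the list of these records, and $P_h$ the law of one record. Then $P_0(i)\ge Q(i)/\log^2m$ for $|i|\ge t$, and $P_0(\star)\ge\frac12$. By (6),
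$$\sum_{|i|\ge t}\frac{(P_1(i)-P_0(i))^2}{Q(i)}\le4\varrho^2.$$
Cauchy–Schwarz gives $|P_1(\star)-P_0(\star)|\le2\varrho$. Hence $M\chi^2(P_1\|P_0)\le CM\varrho^2\log^2m\le C/\log m$. The records are independent, so the two laws of $X$ are at distance $o(1)$. This finishes the comparison in case (I), where no token is masked.

*Step 5: the dummy tokens.* In case (II), the number of dummy tokens in each group is also observed. Let $U,V\in\mathbb N^2$ be the total count vectors of the random rare words and of the smoothing words, respectively. Since $t\ge5$, some smoothing word is retained with probability at most $Cm^{0.9q}(m^{-0.2q})^5=o(1)$. Outside this event, the data are a function of the revealed counts and $(X,U+V)$.

By (6), the means of $U$ under the two hypotheses differ by at most $CM\varrho\le Cm^{q/2}$. The variance of each coordinate is at most $M\int(|\theta|+|\theta|^2)\,d\pi_h\le Cm^q\log^3m$. So there is one integer vector $U_0$ with $\mathbb E\|U-U_0\|_1\le Cm^{q/2}\log^2m$ under both hypotheses.

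The vector $V$ is independent of $(X,U)$. Its coordinates are independent Poisson mixtures, each with a mean that is uniform on an interval of length $\Xi\ge m^{0.7q}$. The Poisson mass function $p_x(r)$ satisfies $\partial_xp_x(r)=p_x(r-1)-p_x(r)$. Integrating over the interval shows that shifting one coordinate by one changes the law of $V$ by at most $1/\Xi$ in total variation. Under either hypothesis, therefore,
$$\mathrm{TV}\big((X,U+V),(X,U_0+V)\big)\le\mathbb E\|U-U_0\|_1/\Xi=o(1).$$
The law of $V$ does not depend on the hypothesis. By Step 4, the two laws of $(X,U_0+V)$ are at distance $o(1)$, and so are the two laws of the data.

Every test between the priors thus has error probabilities summing to $1-o(1)$. By Step 2, an estimator with loss below $c\Delta/2$ identifies the hypothesis whenever $\Lambda$ is regular. For any estimator, some regular draw must therefore give loss at least $c\Delta/2$ with probability at least $\frac12-o(1)$. This proves $\mathfrak R_t\ge c\Delta$. ∎
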